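# Asymptotically Makespan-Optimal Multi-Agent Path Finding for Random Grid Instances up to Half Density: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Yu proved that uniformly random instances of Multi-Agent Path Finding (MAPF) on an $m_1\times m_2$ grid, $m_1\ge m_2$, at agent density up to $1/3$ or $1/2$ (depending on the divisibility of the sides), can be solved in polynomial time with makespan $m_1+2m_2+o(m_1)$, with high probability. This gives an asymptotic optimality ratio of at most $1.5$, and their 3D version gives at most $5/3$.

We give a short, elementary proof of a stronger statement. On a grid of fixed dimension $k\ge2$ with sides $m_1\ge\dots\ge m_k\ge2$, a uniformly random instance of density at most $1/2$ can be solved in polynomial time with makespan $m_1+\dots+m_k+o(m_1)$, with high probability. When the number of agents tends to infinity, the optimality ratio therefore tends to $1$. The same holds in 2D with the regular obstacle pattern of Guo and Yu. The proof needs no minimax matching theorem, no network flow and no Rubik Table. Its only outside inputs are odd–even transposition sort and the Chernoff bound.

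---

We consider the problem of moving labeled agents on a grid, in parallel and without collisions, from their starts to their goals. Minimizing the makespan is NP-hard [1], so one asks how close to the optimum a polynomial-time algorithm can come.

The main theorem of Guo and Yu [3] addresses this question for random instances. If $m_1\ge m_2$ are multiples of three and there are at most $m_1m_2/3$ agents, then with high probability a solution of makespan $m_1+2m_2+o(m_1)$ can be computed in polynomial time. At constant density, this is asymptotically within a factor $1+\frac{m_2}{m_1+m_2}$ of the optimum. They extend the theorem to density $1/2$ on grids with even sides, to regularly placed obstacles, and to 3D, where the makespan is $m_1+2m_2+2m_3+o(m_1)$.

Their proof has four parts. The Leighton–Shor minimax matching theorem [9] shows that a random configuration is close to an evenly spread one. An unlabeled routing algorithm moves the agents to that configuration. The Rubik Table theorem [11] reduces the remaining problem to three rounds of line shuffles. Finally, each shuffle is simulated, by one routine at density $1/3$ and by another at density $1/2$.

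We replace all four parts by a single motion that does not depend on the instance. Cut the grid into small boxes, and run trains around each line of boxes on a fixed timetable, with about the same number of seats going from every box to every box. In a random instance the demand is about uniform as well, so every agent finds a seat. One ride along each axis then takes it to the box containing its goal. For uniformly random instances, with high probability as $m_1\to\infty$, this gives the following.

- On a grid of fixed dimension $k\ge2$, with all sides at least two and density at most $1/2$, we compute a solution of makespan $m_1+\dots+m_k+o(m_1)$ in polynomial time (Theorem 3.1). No divisibility or aspect ratio condition is needed.
- If the number of agents tends to infinity, this solution is within a factor $1+o(1)$ of the optimum (Theorem 3.2).
- Both statements hold on 2D grids whose sides are multiples of three, with an obstacle at the center of each $3\times3$ cell and agents on at most half of the free vertices (Corollary 3.1).

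These results imply the theorem of Guo and Yu and its three extensions above; see Table 1.

| Setting | Makespan in [3] | Makespan here |
|---|---|---|
| 2D, density $\le 1/3$ or $\le 1/2$ | $m_1+2m_2$ | $m_1+m_2$ |
| 2D, regular obstacles, at most $2m_1m_2/9$ agents | $m_1+2m_2$ | $m_1+m_2$ |
| 3D, density $\le 1/3$ or $\le 1/2$ | $m_1+2m_2+2m_3$ | $m_1+m_2+m_3$ |

*Table 1: High-probability bounds for random instances, omitting $o(m_1)$ terms.*

**Related work.** Constant-factor algorithms for grids were given by Demaine et al. [1] and Yu [12]. The closest work to ours is that of Guo and Yu [2, 3]. We borrow their corner argument for the lower bound, and their highways already send opposite traffic along separate lanes.

Exchanging two agents by three rotations is a known device [13], as is carrying out many such exchanges in parallel [1, 12]. McManamon and Yu [10] develop it for more general graphs. Lemma 1.1 is therefore not new, and we prove it only for completeness.

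Two further ideas come from packet routing on meshes, where a vertex may hold several packets and neighbors may exchange packets directly. One is to route random packets one axis at a time [8]. The other is to combine sorting inside blocks with a fixed all-to-all permutation between blocks [5, 7]. The order in which our trains meet is the folklore rotation schedule for round-robin tournaments. Our contribution is to use that schedule to realize an all-to-all permutation under the MAPF collision rules at asymptotically full speed. We know of no earlier proof of the ratio $1+o(1)$ at constant density.

**Organization.** Sec. 1 defines the problem and proves two standard lemmas. Sec. 2 describes the timetable. Sec. 3 proves the upper and lower bounds and then treats obstacles. Sec. 4 discusses limitations.

## 1. Preliminaries

### 1.1 Multi-Agent Path Finding on Grids

Fix $k\ge2$ and write $[m]=\{1,\dots,m\}$. The grid has vertex set $V=[m_1]\times\dots\times[m_k]$, where $m_1\ge\dots\ge m_k\ge2$ and $m_1\ge3$. Two vertices are adjacent if their Manhattan distance is one.

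There are $n$ agents on distinct vertices. In one *step*, each agent waits or moves to a neighbor. No two agents may end the step on the same vertex or traverse one edge in opposite directions. As in [3], an agent may enter a vertex that another is leaving, so a fully occupied cycle can rotate. The *makespan* of a solution is the number of steps it uses to bring all agents to their goals.

In a *random instance*, the starts and the goals are two independent, uniformly random sequences of $n$ distinct vertices. Limits are taken as $m_1\to\infty$, and implied constants depend only on $k$.

### 1.2 Local Rearrangement

We use *odd–even transposition sort* [6, Sec. 5.3.4, Exercise 37]: any list of $q$ keys is sorted by $q$ rounds that alternately compare and exchange the positions $(1,2),(3,4),\dots$ and the positions $(2,3),(4,5),\dots$.

**Lemma 1.1 (Local Rearrangement).**

*(a) Given pairwise disjoint edges, the contents (an agent or a vacancy) of the two ends of every edge can be exchanged in $O(1)$ steps in total, with no net change elsewhere.*

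*(b) Given disjoint rectangular subgrids with at most $q$ vertices each, the agents inside each of them can be rearranged arbitrarily in $O(q)$ steps in total.*

*Proof.* Fill the vacancies with virtual agents, to be deleted afterwards.

(a) On a $2\times3$ subgrid, rotate the left square clockwise, then the right square clockwise, then the boundary counterclockwise:

$$
\begin{matrix}1&2&3\\4&5&6\end{matrix}\quad\to\quad
\begin{matrix}4&1&3\\5&2&6\end{matrix}\quad\to\quad
\begin{matrix}4&2&1\\5&6&3\end{matrix}\quad\to\quad
\begin{matrix}2&1&3\\4&5&6\end{matrix}
$$

This transposition and the boundary rotation generate all permutations of the six vertices, so each permutation takes $O(1)$ steps.

Choose for each given edge a $2\times3$ subgrid containing it. Each chosen subgrid meets $O(1)$ others, so greedy coloring divides them into $O(1)$ groups of disjoint subgrids. Process one group at a time.

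(b) Each subgrid has a snake-shaped Hamiltonian path. Sort the agents by destination along these paths with odd–even transposition sort, using (a) for each round. ∎

### 1.3 Counting Agents in a Random Instance

We use the *Chernoff bound* in the following form [4, Corollary 2.3 and Theorem 2.10]: if $X$ is hypergeometric and $0<\delta\le1$, then $\Pr(|X-\mathbb EX|>\delta\,\mathbb EX)\le2e^{-\delta^2\mathbb EX/3}$.

**Lemma 1.2 (Concentration of Demand).** *Let $A,B\subseteq V$ and $\mu=n|A||B|/|V|^2$. In a random instance, the number $N$ of agents with start in $A$ and goal in $B$ satisfies*

$$\Pr(|N-\mu|>\varepsilon\mu)\le4e^{-\varepsilon^2\mu/41}\qquad(0<\varepsilon\le1).$$

*Proof.* The number $X$ of agents starting in $A$ is hypergeometric with mean $n|A|/|V|\ge\mu$. Given the starts, $N$ is hypergeometric with mean $\mu'=X|B|/|V|$.

Put $\delta=\varepsilon/3$. Except with probability $2e^{-\delta^2\mu/3}$, we have $|\mu'-\mu|\le\delta\mu$. In that case $\mu'\ge2\mu/3$, so $|N-\mu'|\le\delta\mu'$ except with probability $2e^{-2\delta^2\mu/9}$. Together these give $|N-\mu|\le(2\delta+\delta^2)\mu\le\varepsilon\mu$. ∎

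## 2. Shuffling Between Boxes with a Fixed Timetable

For each axis $i$, choose an integer $1\le b_i\le m_i$ and put $L_i=\lfloor m_i/b_i\rfloor$. Cut $[m_i]$ into $b_i$ intervals, each of size $L_i$ or $L_i+1$. The products of these intervals are the *boxes*. Let $q$ be the largest number of vertices in a box.

An *$i$-slab* is the union of $b_i$ boxes that differ only in their $i$-th interval. Its *width* is the number of grid lines parallel to axis $i$ that it contains.

**Lemma 2.1 (Round-Robin Shuffle).** *Fix an axis $i$, and give each agent a target box in its current $i$-slab. Suppose that for any boxes $Q,Q'$, possibly equal, in a common $i$-slab of width $W$, the number of agents in $Q$ with target $Q'$ is at most*

$$2\left\lfloor\frac{\lfloor W/2\rfloor L_i}{b_i}\right\rfloor.\tag{1}$$

*Then all agents can be brought to their target boxes in $m_i+O(b_i+q)$ steps.*

*Proof.* Write $m,b,L$ for $m_i,b_i,L_i$. We describe one slab; all slabs act simultaneously.

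*Tracks.* Pair up neighboring lines of the slab along a snake through its cross-section. This gives $h=\lfloor W/2\rfloor$ disjoint $2\times m$ subgrids. Call the boundary cycle of each a *track*.

On each of the two lines of a track, the first $L$ vertices in each box form a *platform*. Number the platforms of a track $0,\dots,2b-1$ in cyclic order, as below, and read these numbers modulo $2b$.

$$
\begin{array}{ccccccc}
0&\to&1&\to&\cdots&\to&b-1\\
\uparrow&&&&&&\downarrow\\
2b-1&\leftarrow&2b-2&\leftarrow&\cdots&\leftarrow&b
\end{array}
$$

In each box, two platforms $p$ and $-1-p$ face each other. One is even and the other is odd.

*Trains.* Put a *train* of $L$ seats on every platform. While the trains run, every agent will occupy a seat, and all other vertices will be vacant.

In an *advance*, all trains start together and move forward at unit speed, each stopping when it fills the next platform. No collision occurs: moving trains keep their distance, and a stopped train stands one platform beyond the place where its follower stops. At most two vertices lie between consecutive platforms, so an advance takes at most $L+2$ steps.

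Number the seats $1,\dots,L$ from the front in trains that begin on even platforms, and from the rear in the other trains. After any number of advances, two facing trains began on platforms of opposite parity, and they point in opposite directions. Hence facing seats have the same number.

Color the $hL$ pairs (track, seat number) with the colors $0,\dots,b-1$, using each color at least $\lfloor hL/b\rfloor$ times. Each seat takes the color of its pair, so facing seats have the same color.

*Timetable.* For $j=0,\dots,b-1$ in turn, do the following.

> Exchange the contents of all facing seats of color $j$, and then advance.

Facing seats are adjacent, so each round of exchanges takes $O(1)$ steps by Lemma 1.1(a). The whole timetable takes $b(L+O(1))\le m+O(b)$ steps.

Consider an agent that begins on platform $p$ in a seat of color $j$. It changes trains exactly once. It rides to platform $p+j$, crosses to platform $-1-p-j$, and after the remaining $b-j$ advances ends on platform

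$$b-1-p-2j\pmod{2b}.$$

As $j$ runs over the $b$ colors, this runs over all platforms of one parity, that is, over one platform in each box.

A box $Q$ contains two platforms of every track. So for every box $Q'$ of the slab, at least $2\lfloor hL/b\rfloor$ of the seats in $Q$ lead to $Q'$. By (1), we can assign each agent its own seat in its current box, leading to its target. Move the agents to these seats in $O(q)$ steps by Lemma 1.1(b), and run the timetable. ∎

## 3. Near-Optimally Solving Random MAPF up to Half Density

### 3.1 Upper Bound, Lower Bound and Optimality

**Theorem 3.1 (Makespan Upper Bound).** *Let $t=\lfloor m_1^{1/(2k+1)}\rfloor$. For a random instance with $n\le|V|/2$ agents, with probability $1-e^{-\Omega(t)}$, a solution of makespan at most*

$$m_1+\dots+m_k+O(m_1/t)$$

*can be computed in $O(m_1|V|)$ time.*

*Proof.* We may assume that $m_1$ is large.

*The boxes.* Take

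$$b_i=\lceil m_i/t^2\rceil\quad(i\ge2),\qquad b_1=tL_2\cdots L_k.$$

For $i\ge2$ we have $L_i\le t^2$, so $b_1\le t^{2k-1}\le m_1/t^2$. Also $L_1\cdots L_k=L_1b_1/t$. It follows that

$$L_1\cdots L_k=\Theta(m_1/t),\qquad b_i=O(m_1/t^2),\qquad L_i\ge\lfloor t^2/2\rfloor\ \text{ whenever }b_i>1.\tag{2}$$

In particular, $q\le2^kL_1\cdots L_k=O(m_1/t)$.

*The algorithm.* For $i=1,\dots,k$, use Lemma 2.1 to replace the $i$-th interval of each agent's box by the $i$-th interval of its goal box. Skip the axes with $b_i=1$. Every agent is then in its goal box, and Lemma 1.1(b) takes it to its goal. By (2), the makespan is at most $\sum_i m_i+O(m_1/t)$.

Each seat assignment, sorting round and step can be computed in $O(|V|)$ time, which gives the running time. It remains to verify the hypothesis of Lemma 2.1.

*There are enough seats.* Adding random agents only increases demand, so assume $n=\lfloor|V|/2\rfloor$. Fix an axis $i$ with $b_i>1$ and a box $Q=I_1\times\dots\times I_k$. Let $Q'$ be the box obtained by replacing $I_i$ with an interval $I_i'$. Let $W$ be the width of their slab, and put $\lambda=WL_i/b_i$. By (2), $\lambda=\Omega(t)$.

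Every $L_j$ is at least two, so $W\ge2$ and $\lfloor W/2\rfloor\ge W/3$. The capacity (1) is therefore at least $\frac23\lambda-2$.

The agents that must travel from $Q$ to $Q'$ in phase $i$ are exactly those with start in $A$ and goal in $B$, where

$$
\begin{aligned}
A&=[m_1]\times\dots\times[m_{i-1}]\times I_i\times I_{i+1}\times\dots\times I_k,\\
B&=I_1\times\dots\times I_{i-1}\times I_i'\times[m_{i+1}]\times\dots\times[m_k].
\end{aligned}
$$

The numbers $|I_i|$, $|I_i'|$ and $m_i/b_i$ all lie in $[L_i,L_i+1]$, and $L_i\to\infty$ by (2). Hence

$$\mu=\frac{n|A||B|}{|V|^2}=\frac{n}{|V|}\cdot\frac{W|I_i||I_i'|}{m_i}=\left(\tfrac12+o(1)\right)\lambda.$$

Apply Lemma 1.2 with $\varepsilon=1/5$. Except with probability $e^{-\Omega(t)}$, the demand is at most $(\frac35+o(1))\lambda$, which is less than $\frac23\lambda-2$. A union bound over the at most $km_1^{2k}$ triples $(i,Q,Q')$ completes the proof. ∎

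The demands can be checked in advance. If one is too large, apply Lemma 1.1(b) to the whole grid, which gives makespan $O(|V|)$ in $O(|V|^2)$ time. Thus the algorithm solves every instance in polynomial time. Since $|V|^2e^{-\Omega(t)}\to0$, both bounds of Theorem 3.1 also hold in expectation.

For the lower bound we follow the corner argument of [3].

**Proposition 3.1 (Makespan Lower Bound).** *For a random instance with $n\to\infty$ agents, with high probability every solution has makespan at least $m_1+\dots+m_k-o(m_1)$.*

*Proof.* Put $\alpha=n^{-1/(4k)}$. Let $A$ and $B$ be the subgrids with sides $\lceil\alpha m_i\rceil$ at two opposite corners of the grid. Then $\mu\ge n\alpha^{2k}=\sqrt n$. By Lemma 1.2 with $\varepsilon=1/2$, with high probability some agent has its start in $A$ and its goal in $B$. This agent needs at least $(1-2\alpha)\sum_i m_i-k$ steps. ∎

Theorem 3.1 and Proposition 3.1 together give the main result.

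**Theorem 3.2 (Asymptotic Makespan Optimality).** *Fix $k\ge2$. For random instances on grids with sides $m_1\ge\dots\ge m_k\ge2$, with $n\le|V|/2$ agents and $n\to\infty$, a solution whose makespan is $1+o(1)$ times the optimum can be computed in polynomial time, with high probability.*

### 3.2 Supporting Regularly Distributed Obstacles

**Corollary 3.1 (Random MAPF with Obstacles).** *Let $m_1\ge m_2$ be multiples of three. Divide the $m_1\times m_2$ grid into $3\times3$ cells and delete the center of each. For a random instance with $n\le4m_1m_2/9$ agents on the remaining vertices, with high probability a solution of makespan $m_1+m_2+O(m_1^{4/5})$ can be computed in polynomial time. If $n\to\infty$, then with high probability it is within a factor $1+o(1)$ of the optimum.*

*Proof.* We repeat the argument with cells in place of vertices.

*Local rearrangement.* Take two adjacent cells and a unit square that has two vertices in each. The square shares one edge with the 8-cycle of the first cell. Together they form a cycle $w_1\dots w_{10}$ with chord $w_1w_4$. Rotate along $w_1\to\dots\to w_4\to w_1$, then along $w_4\to\dots\to w_{10}\to w_1\to w_4$, then backwards along the 10-cycle. The net effect is to exchange $w_3$ and $w_4$. This transposition and the rotation of the 10-cycle generate all permutations of the ten vertices.

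The same holds for the second cell. The two sets of ten vertices overlap and cover both cells, so any permutation of the sixteen free vertices takes $O(1)$ steps. By greedy coloring as before, Lemma 1.1(a) holds for disjoint pairs of vertices, each pair lying in one cell or in two adjacent cells. Lemma 1.1(b) follows for rectangles of cells by listing their vertices cell by cell along a snake.

*Timetable.* Choose the boxes of Theorem 3.1 for the $\frac{m_1}3\times\frac{m_2}3$ array of cells, so that $L_i$ and $W$ now count cells. The estimates (2) remain valid, also when $m_2/3=1$.

The boundary cycle of each line of cells is free of obstacles and serves as a track. Its platforms consist of $3L_i$ vertices on either long side. Facing seats lie in a common cell, so they can be exchanged in $O(1)$ steps. An advance takes $3L_i+O(1)$ steps, so the timetable still takes $m_i+O(b_i)$ steps.

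*Seats.* A slab has $W$ tracks. With $\lambda=WL_i/b_i$ as before, the capacity for each pair of its boxes is $2\lfloor3WL_i/b_i\rfloor\ge6\lambda-2$. We may assume $n=4m_1m_2/9$, which is four agents per cell on average, so the mean demand is $(4+o(1))\lambda$. Lemma 1.2 holds for any vertex set, and $\frac65\cdot4<6$. The same union bound now proves the upper bound.

*Lower bound.* In the proof of Proposition 3.1, round the corner subgrids up to whole cells. We still have $\mu\ge\sqrt n$. The distance bound changes by $O(1)$, and obstacles cannot shorten a path. ∎

## 4. Conclusion and Discussion

The main theorem of [3] follows, with optimality ratio $1+o(1)$, from one fixed timetable and one concentration estimate. The saving in makespan has a simple source. In 2D, the Rubik Table method spends its first round of shuffles distributing the destinations evenly. In a random instance they are already evenly distributed at the scale of boxes, so one pass along each axis suffices.

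**Limitation.** Our guarantees are asymptotic and concern random instances. We do not reprove the separate bounds of [3] for arbitrary instances or for fully occupied grids. Our lower-order term is $O(m_1^{4/5})$ in 2D and $O(m_1^{6/7})$ in 3D, and we make no claim that the method is competitive on grids of practical size.

**Higher densities.** The constant $1/2$ was chosen to match [3]. On obstacle-free grids with $m_2\to\infty$, both $L_1$ and $L_2$ tend to infinity, and hence so does the width of every slab. The capacity (1) is then $(1-o(1))\lambda$. The proof of Theorem 3.1 therefore works at any fixed density $\rho<1$, on choosing $\varepsilon$ with $(1+\varepsilon)\rho<1$. At density exactly one there are no spare seats, and the argument does not apply.
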